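# A Short Proof of Exponential Tracking in the Online Optimization of Switched LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Bianchin, Poveda and Dall'Anese states that a gradient-flow controller makes a slowly switching linear plant track the minimizer of a time-varying Polyak–Łojasiewicz cost at an exponential rate. We prove it by expanding one square, adding the plant's Lyapunov inequality, and integrating a scalar linear inequality. The proof allows larger gains and shorter dwell-times than the original statement, and gives a faster rate. The original bound holds after multiplication by a factor independent of the gains and of the switching, and an example shows that it is false without such a factor. Replacing the first step of the proof gives exponential tracking for the restarted accelerated controller.

## 1 Introduction

Consider the switched linear time-invariant (LTI) plant

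$$\dot x=A_\sigma x+B_\sigma u+E_\sigma\omega_t,\qquad y=Cx+D\omega_t,\tag{1}$$

whose mode $\sigma$ ranges over a finite set $\mathcal S$ and whose disturbance $\omega_t$ is not measured. The task is to keep the plant near the equilibrium that minimizes a cost $\phi_u(u)+\phi_y(y)$. If $G$ is the steady-state gain from $u$ to $y$, the natural controller is

$$\dot u=-\eta_\sigma\big(\nabla\phi_u(u)+G^{\mathsf T}\nabla\phi_y(y)\big).\tag{2}$$

For one mode and a constant disturbance, Menta et al. [2] proved convergence below an explicit gain threshold, using a $2\times2$ definiteness test and LaSalle's principle. Hauswirth et al. [3] extended this to nonlinear plants and interpreted the threshold as a small-gain condition. Tracking bounds for a single mode have been obtained from integral quadratic constraints [4] and from contraction theory [5], under convexity or contractivity hypotheses that the Polyak–Łojasiewicz (PL) inequality does not supply.

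Switched plants with PL costs were treated by Bianchin, Poveda and Dall'Anese [1, Thm. 3.1], under an average dwell-time condition [6]. Related arguments appear in [7]. The proof in [1] is a singular perturbation argument. It substitutes the controller into the plant's error dynamics, carries the Jacobian of the optimizer through the estimates, and bounds each subsystem outside a disturbance-dependent neighborhood. It then tunes a convex combination to make a $2\times2$ matrix definite, and concludes from the theory of hybrid input-to-state stability.

Our proof needs none of these operations, because it never substitutes for $\dot u$. Let $\xi$ be the deviation of the plant from steady state. Under any controller, moving the input adds at most a multiple of $|\xi||\dot u|$ to the derivative of the plant's Lyapunov function. Squaring the error bound for (2) shows that the descent of the cost pays for this product. The sum of the two inequalities holds everywhere and can be integrated directly.

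The ingredients have precedents. In each mode our Lyapunov function and gain threshold are, up to normalization, those of [2], where the measured gradient is already used as a variable. Expanding a square is the usual way to handle inexact gradients [8]; see [9] for perturbed gradient flows. The timer weight that absorbs the switches is the standard one, also used in [1]. Our contribution is inequality (12), which retains both the true gradient and the product $|\xi||\dot u|$, and the short proof that follows from it.

## 2 Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean and induced norms, $\underline\lambda$ and $\bar\lambda$ for extreme eigenvalues, and $\|\dot\omega\|_t=\sup_{0\le s\le t}|\dot\omega_s|$.

### 2.1 Hybrid Model of the Switching

As in [1] and [10, Ch. 2], the switching is constrained by a timer $\tau\in[0,N_0]$. Between switches, $\dot\tau\in[0,1/\tau_d]$. A switch may occur when $\tau\ge1$. It selects any mode, sets $\tau^+=\tau-1$, and leaves the other variables unchanged. Solutions are indexed by $(t,j)$, where $j$ counts jumps, and are locally absolutely continuous between jumps.

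### 2.2 Problem Statement

The following assumptions are implied by those of [1].

**Assumption 1.** For each $\sigma$, matrices $P_\sigma,Q_\sigma\succ0$ are given with $A_\sigma^{\mathsf T}P_\sigma+P_\sigma A_\sigma=-Q_\sigma$.

**Assumption 2.** The modes share their equilibria. That is, $X_u=-A_\sigma^{-1}B_\sigma$ and $X_\omega=-A_\sigma^{-1}E_\sigma$ do not depend on $\sigma$.

Set $G=CX_u$ and $H=D+CX_\omega$. We take $G\ne0$, as is needed to define the gain threshold of [1]. The steady-state cost is

$$\phi_t(u)=\phi_u(u)+\phi_y(Gu+H\omega_t).$$

**Assumption 3.** Each $\phi_t$ has a unique minimizer $u_t^*$, and both $\omega_t$ and $u_t^*$ are continuously differentiable in $t$.

Put $x_t^*=X_uu_t^*+X_\omega\omega_t$ and $\tilde u=u-u_t^*$. The problem is to bound $\tilde z=(x-x_t^*,\tilde u)$ in terms of its initial value and $\|\dot\omega\|_t$. The deviation from steady state,

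$$\xi=x-X_uu-X_\omega\omega_t=(x-x_t^*)-X_u\tilde u,$$

satisfies

$$\dot\xi=A_\sigma\xi-X_u\dot u-X_\omega\dot\omega_t,\qquad y=Gu+H\omega_t+C\xi.\tag{3}$$

## 3 Main Results

### 3.1 The Gradient Controller

**Assumption 4.** The gradients $\nabla\phi_u$ and $\nabla\phi_y$ are Lipschitz, with constants $\ell_u,\ell_y>0$.

**Assumption 5.** For some $\mu>0$, the gap $f=\phi_t(u)-\phi_t(u_t^*)$ satisfies $|\nabla\phi_t(u)|^2\ge2\mu f$ for all $u$ and $t$.

With $\ell=\ell_u+\ell_y|G|^2$, these give the standard bounds [11]

$$\tfrac\mu2|\tilde u|^2\le f\le\tfrac\ell2|\tilde u|^2.\tag{4}$$

To see the lower bound, freeze $t$ and follow the gradient flow of $\phi_t$ from $u$. By Assumption 5, $\sqrt{2f/\mu}$ tends to zero and decreases at a rate at least equal to the speed. The path therefore ends at $u_t^*$, and its length is at most the initial value of $\sqrt{2f/\mu}$.

Define

$$L=\ell_y|C||G|,\qquad L_\omega=\ell_y|H||G|,\qquad p_\sigma=|P_\sigma X_u|,\qquad q_\sigma=\underline\lambda(Q_\sigma),$$

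$$\beta_\sigma=\min\Big\{\mu\eta_\sigma,\ \frac{q_\sigma-2Lp_\sigma\eta_\sigma}{\bar\lambda(P_\sigma)}\Big\},\qquad \gamma=\sqrt{L_\omega^2/\mu^2+L|X_\omega|^2}.$$

Fix any weights $w_\sigma>0$, and let

$$\bar a=\max_\sigma w_\sigma\max\{p_\sigma\ell,\bar\lambda(P_\sigma)\},\qquad \underline a=\min_\sigma w_\sigma\min\{p_\sigma\mu,\underline\lambda(P_\sigma)\},\qquad a=\bar a/\underline a.$$

The choice $w_\sigma=1/\big(\eta_\sigma(1+2p_\sigma)\big)$ gives the constant $a$ of [1, Thm. 3.1]. We measure the error in the fixed linear coordinates

$$\zeta=(\sqrt L\,\xi,\ \tilde u)=T\tilde z,\qquad T=\begin{bmatrix}\sqrt L\,I&-\sqrt L\,X_u\\0&I\end{bmatrix}.$$

**Theorem 3.1.** *Let Assumptions 1–5 hold. Suppose that $0<\eta_\sigma<q_\sigma/(2Lp_\sigma)$ for all $\sigma$, and that $\tau_d>\ln a/\min_\sigma\beta_\sigma$. For any $\varrho$ with $\ln a<\varrho<\tau_d\min_\sigma\beta_\sigma$, set*

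$$a_0=e^{\varrho N_0/2}\sqrt a,\qquad \beta_0=\min_\sigma\beta_\sigma-\varrho/\tau_d,\qquad c_0=\varrho-\ln a.\tag{5}$$

*Then every solution of (1)–(2) satisfies*

$$|\zeta(t,j)|\le a_0e^{-(\beta_0t+c_0j)/2}|\zeta(0,0)|+a_0\frac{2\gamma}{\beta_0}\|\dot\omega\|_t.\tag{6}$$

The statement in [1] uses a parameter $\kappa\in(0,1)$ and the constants

$$\bar\eta_\sigma=\frac{(1-\kappa)^2}{2-\kappa}\frac{q_\sigma}{Lp_\sigma},\qquad b_\sigma=\min\Big\{\kappa\mu\eta_\sigma,\frac{\kappa q_\sigma}{2\bar\lambda(P_\sigma)}\Big\},\qquad d_0=\max_\sigma\max\Big\{\frac{2L_\omega}{\kappa\eta_\sigma\mu^2},\frac{4|P_\sigma X_\omega|}{\kappa q_\sigma}\Big\}.$$

It assumes $\eta_\sigma<\bar\eta_\sigma$ and $\tau_d>\ln a/\min_\sigma b_\sigma$. Since $2(1-\kappa)\le2-\kappa$, the first condition gives

$$q_\sigma-2Lp_\sigma\eta_\sigma\ge\kappa q_\sigma,\qquad\text{and hence}\qquad\beta_\sigma>b_\sigma.\tag{7}$$

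Theorem 3.1 thus has weaker hypotheses and a faster rate. The next statement converts it to the coordinates and disturbance gain of [1].

**Corollary 3.2.** *Let Assumptions 1–5 hold, with $0<\eta_\sigma<\bar\eta_\sigma$ and $\ln a<\varrho<\tau_d\min_\sigma b_\sigma$. Put $b_0=\min_\sigma b_\sigma-\varrho/\tau_d$. Then*

$$|\tilde z(t,j)|\le K\Big(a_0e^{-(b_0t+c_0j)/2}|\tilde z(0,0)|+a_0d_0\|\dot\omega\|_t\Big),\tag{8}$$

*where $K$ depends only on the plant matrices, $P_\sigma$, $Q_\sigma$, $\mu$, $\ell_y$ and $\kappa$.*

**Remark 1.** Theorem 3.1 of [1] is (8) with $K=1$, once the misprint $\tilde z(t,j)$ on its right side is read as $\tilde z(0,0)$. Example 1 shows that each of the two terms needs a factor depending on the data.

### 3.2 The Hybrid Accelerated Controller

The second controller of [1] has parameters $k>0$ and $0<\delta<\Delta$, and applies the input $u=u_1$. While $u_3\in[\delta,\Delta]$, it flows according to

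$$\dot u_1=\frac{2\eta_\sigma}{u_3}(u_2-u_1),\qquad \dot u_2=-2\eta_\sigma ku_3\big(\nabla\phi_u(u_1)+G^{\mathsf T}\nabla\phi_y(y)\big),\qquad \dot u_3=\frac{\eta_\sigma}2.\tag{9}$$

At $u_3=\Delta$ it resets to $(u_1,u_1,\delta)$. Here we put $\tilde u_i=u_i-u_t^*$ and $\tilde z=(x-x_t^*,\tilde u_1,\tilde u_2)$. We write $j_s$ for the number of plant switches among the first $j$ jumps.

**Theorem 3.3.** *Let Assumptions 1–4 hold, let each $\phi_t$ be $\mu$-strongly convex, and let $\Delta^2-\delta^2\ge1/(2k\mu)$. Suppose that $0<\eta_\sigma<q_\sigma/(8k\Delta Lp_\sigma)$, and redefine*

$$\beta_\sigma=\min\Big\{\frac{\delta\eta_\sigma}{7\Delta^2},\ \frac{q_\sigma-8k\Delta Lp_\sigma\eta_\sigma}{\bar\lambda(P_\sigma)}\Big\}.$$

*Let $a$ and $w_\sigma>0$ be any numbers such that*

$$w_{\sigma'}p_{\sigma'}\le a\,w_\sigma p_\sigma,\qquad w_{\sigma'}P_{\sigma'}\preceq a\,w_\sigma P_\sigma\qquad\text{for all }\sigma,\sigma'.\tag{10}$$

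*If $\ln a<\varrho<\tau_d\min_\sigma\beta_\sigma$, then, with $\beta_0$ and $c_0$ as in (5),*

$$|\tilde z(t,j)|\le Ke^{\varrho N_0/2}\Big(e^{-(\beta_0t+c_0j_s)/2}|\tilde z(0,0)|+\beta_0^{-1}\|\dot\omega\|_t\Big).\tag{11}$$

*For fixed weights, $K$ is independent of $\eta_\sigma$, $\tau_d$, $N_0$, $\varrho$ and the solution.*

**Remark 2.** For $\delta\le2$, the hypotheses of [1, Thm. 3.3] imply those above.

- The gain threshold there is $(1-\kappa)^2\delta q_\sigma/(16k\Delta Lp_\sigma)$, which gives $q_\sigma-8k\Delta Lp_\sigma\eta_\sigma\ge\kappa q_\sigma$.
- The rate there is at most $\min\{\delta\eta_\sigma/(8\Delta^2),\ \kappa q_\sigma/(2\bar\lambda(P_\sigma))\}\le\frac78\beta_\sigma$.
- The constant $a$ there satisfies (10) with $w_\sigma=\theta_\sigma$ from [1, Eq. (21a)], because $\theta_\sigma p_\sigma$ is a mode-independent multiple of $1-\theta_\sigma$.

Example 2 shows that the threshold of [1] cannot hold for all $\delta$. Unlike the bound printed in [1], (11) assigns no extra decay to resets and leaves the prefactor unspecified. We do not treat the practical stability result [1, Thm. 3.2], which concerns one mode and a constant disturbance.

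## 4 Proofs

Between switches we omit the index $\sigma$, and we write $g=\nabla\phi_t(u)$.

### 4.1 Proof of Theorem 3.1

**Step 1 (the controller).** By (2), (3) and Assumption 4, $|\dot u+\eta g|\le\eta L|\xi|$. Square this inequality, add $2\eta L|\xi||\dot u|\le|\dot u|^2+\eta^2L^2|\xi|^2$, and divide by $2\eta$:

$$g^{\mathsf T}\dot u+L|\xi||\dot u|\le\eta\big(L^2|\xi|^2-\tfrac12|g|^2\big).\tag{12}$$

Since $\nabla\phi_t(u_t^*)=0$, the motion of the minimizer does not contribute to $\dot f$:

$$\dot f-g^{\mathsf T}\dot u=\big(\nabla\phi_y(Gu+H\omega)-\nabla\phi_y(Gu^*+H\omega)\big)^{\mathsf T}H\dot\omega\le L_\omega|\tilde u||\dot\omega|.\tag{13}$$

Adding these and using the PL inequality gives

$$\dot f\le-L|\xi||\dot u|+\eta\big(L^2|\xi|^2-\mu f\big)+L_\omega|\tilde u||\dot\omega|.\tag{14}$$

**Step 2 (the plant).** By (3), the function $Y=\xi^{\mathsf T}P\xi$ satisfies

$$\dot Y\le2p|\xi||\dot u|-q|\xi|^2-2\xi^{\mathsf T}PX_\omega\dot\omega.\tag{15}$$

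Let $V=w(2pf+LY)$, so that $\underline a|\zeta|^2\le V\le\bar a|\zeta|^2$ by (4). The products $|\xi||\dot u|$ in (14) and (15) cancel in $\dot V$, leaving

$$\dot V\le-\beta V+2w\big(pL_\omega|\tilde u|+L|X_\omega||P\xi|\big)|\dot\omega|\le-\beta V+2\gamma\sqrt{\bar aV}\,|\dot\omega|.\tag{16}$$

The last step uses Cauchy–Schwarz and $w^2\big(p^2\mu^2|\tilde u|^2+L|P\xi|^2\big)\le\bar aV$.

**Step 3 (integration).** Fix the final time $t$, and put

$$W=\sqrt{e^{\varrho\tau}V},\qquad \bar W=e^{\varrho N_0/2}\sqrt{\bar a}\,\frac{2\gamma}{\beta_0}\|\dot\omega\|_t.$$

By (16), $\dot W\le-\frac{\beta_0}2(W-\bar W)$ almost everywhere that $W>\bar W$. A switch preserves $\zeta$, so $V^+\le aV$ and $W^+\le e^{-c_0/2}W$. The positive part of $W-\bar W$ therefore decays at rate $\beta_0/2$ during flows, and is multiplied by at most $e^{-c_0/2}$ at each switch. Hence

$$W(t,j)\le e^{-(\beta_0t+c_0j)/2}W(0,0)+\bar W.$$

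Since $\sqrt{\underline a}\,|\zeta|\le W\le e^{\varrho N_0/2}\sqrt{\bar a}\,|\zeta|$, this gives (6). ∎

### 4.2 Proof of Corollary 3.2

By (7), Theorem 3.1 applies with $\beta_0>b_0$. Passing between $\zeta$ and $\tilde z$ costs only the factors $|T|$ and $|T^{-1}|$. It remains to compare the disturbance gains.

*Case $H\neq0$.* By (7) and $q_\sigma>2Lp_\sigma\eta_\sigma$,

$$\beta_0\ge\min_\sigma(\beta_\sigma-b_\sigma)\ge\min_\sigma\ \eta_\sigma\min\big\{(1-\kappa)\mu,\ \kappa Lp_\sigma/\bar\lambda(P_\sigma)\big\}.$$

Also $d_0\ge2L_\omega/(\kappa\mu^2\min_\sigma\eta_\sigma)$. So $2\gamma/\beta_0$ is at most an admissible constant times $d_0$, and (8) follows.

*Case $H=0$.* Here $d_0$ stays bounded as the gains tend to zero, and we match this by truncating $Y$. Put $\rho=d_0\|\dot\omega\|_t$, and replace $Y$ by $\hat Y=\max\{Y,\bar\lambda(P)\rho^2\}$ in $V$. The two-sided bound on $V$ now holds with $|\zeta|^2$ replaced by

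$$\hat\zeta^2=|\tilde u|^2+L\max\{|\xi|^2,\rho^2\},\qquad\text{where }|\zeta|\le\hat\zeta\le|\zeta|+\sqrt L\rho.$$

Where $Y>\bar\lambda(P)\rho^2$, we have $|\xi|>\rho$, so the last term of (15) is at most $\frac\kappa2q|\xi|^2$. Then (7), (14) and (15) give $\dot V\le-bV$.

Almost everywhere else, $\hat Y$ has zero derivative and $|\xi|^2\le\bar\lambda(P)\rho^2/\underline\lambda(P)$. There (14) gives

$$\dot V\le-\mu\eta\,(V-K_1\bar a\rho^2),\qquad K_1=\max_\sigma L\Big(1+\frac{2Lp_\sigma}{\mu\underline\lambda(P_\sigma)}\Big).$$

In both regions, $\dot V\le-bV$ whenever $V\ge K_1\bar a\rho^2/(1-\kappa)$. Step 3, with $b_0$ in place of $\beta_0$ and $\bar W^2=e^{\varrho N_0}K_1\bar a\rho^2/(1-\kappa)$, gives (8). ∎

### 4.3 Proof of Theorem 3.3

We need only a substitute for (14). Write $s=u_3$, $v=u_2-u_1$ and $R=L|\xi|$. The measured gradient in (9) is $g+r$ with $|r|\le R$. Define

$$F=F_1+\frac{F_2}{2\Delta^2},\qquad F_1=f+\frac{|v|^2}{2ks^2},\qquad F_2=s^2f+\frac{|\tilde u_2|^2}{2k}.$$

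Here $F_1$ is the mechanical energy and $F_2$ is the energy of Su, Boyd and Candès [12]. Related functions are used for restarted flows in [1, 13]. Strong convexity implies (4), so $F$ lies between two positive multiples of $|\tilde u_1|^2+|\tilde u_2|^2$. We use $1/\mu\le2k(\Delta^2-\delta^2)\le2k\Delta^2$ throughout.

**Step 1 (flows).** First freeze $\omega$, and let a prime denote $\eta^{-1}d/dt$. By (9) and $g^{\mathsf T}\tilde u_1\ge f+\frac\mu2|\tilde u_1|^2$,

$$F_1'=-\frac{5|v|^2}{2ks^3}-\frac2s\,r^{\mathsf T}v,\qquad F_2'=s\big(f-2g^{\mathsf T}\tilde u_1-2r^{\mathsf T}\tilde u_2\big)\le s\Big(-f+\frac{R^2}\mu+2R|v|\Big).$$

Since $|u_1'|=2|v|/s$ and $s\le\Delta$, Young's inequality gives

$$F'+R|u_1'|\le ksR^2+\frac5sR|v|-\frac{5|v|^2}{2ks^3}-\frac{sf}{2\Delta^2}\le4ksR^2-\frac{5|v|^2}{12ks^3}-\frac{sf}{2\Delta^2}.$$

From $|\tilde u_2|^2\le2|\tilde u_1|^2+2|v|^2$ and (4) we get $F\le\frac72f+|v|^2/(ks^2)$. The last two terms above therefore sum to at most $-sF/(7\Delta^2)$.

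Now let $\omega$ vary. Strong convexity gives $\mu|u_{t'}^*-u_t^*|\le|\nabla\phi_t(u_{t'}^*)|\le L_\omega|\omega_{t'}-\omega_t|$, so $|\dot u^*|\le L_\omega|\dot\omega|/\mu$. Together with (13), this yields

$$\dot F\le-L|\xi||\dot u_1|+\eta\Big(4k\Delta L^2|\xi|^2-\frac{\delta F}{7\Delta^2}\Big)+L_\omega\big(\tfrac32|\tilde u_1|+|\tilde u_2|\big)|\dot\omega|.\tag{17}$$

**Step 2 (resets).** At a reset, $\xi$ is unchanged. Using (4) and $\tilde u_1=\tilde u_2-v$,

$$4k\Delta^2(F^+-F)=-2k(\Delta^2-\delta^2)f+|\tilde u_1|^2-2|v|^2-|\tilde u_2|^2\le\tfrac12|\tilde u_1|^2-2|v|^2-|\tilde u_2|^2\le0.$$

**Step 3 (conclusion).** The function $V=w(2pF+LY)$ lies between two positive multiples of $|\tilde z|^2$. By (15) and (17), $\dot V\le-\beta V+K_2\sqrt V|\dot\omega|$. Neither these multiples nor $K_2$ depend on $\eta_\sigma$ or on the switching parameters. Resets do not increase $V$, and by (10) a switch multiplies it by at most $a$. The integration in Step 3 of Section 4.1 gives (11). ∎

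## 5 Examples

Both examples have a single mode.

**Example 1 (the factor $K$ is needed).** For $\varepsilon>0$, take

$$\dot x=-x+\varepsilon u+\omega,\qquad y=x-\omega,\qquad \phi_u=\frac{u^2}{4\varepsilon},\qquad \phi_y=\frac{y^2}{4\varepsilon^3},$$

with $P=1$, $Q=2$ and $\kappa=1/4$. Then $\mu=\ell=1/\varepsilon$, $p=\varepsilon$, $a=1$, $H=0$, $d_0=8$ and $\bar\eta=9\varepsilon/7$. Choose $\eta=\varepsilon$, so that $b=1/4$, and let $N_0=\varrho=1$ and $\tau_d=5$. The hypotheses of [1, Thm. 3.1] hold, with $u^*=0$ and $x-x^*=y$.

In the variable $\nu=\varepsilon u$, the closed loop does not depend on $\varepsilon$:

$$\dot y=-y+\nu-\dot\omega,\qquad \dot\nu=-\tfrac12(y+\nu).$$

Take either $\omega\equiv0$ with $(y,\nu)(0)=(1,0)$, or $\omega_t=e^{-t}$ with $(y,\nu)(0)=(0,0)$. Both disturbances are generated by $\dot\omega=-\omega$ on $[0,1]$, as [1] requires. In both cases $\nu\not\equiv0$, so $\sup_t|u|$ is a positive multiple of $1/\varepsilon$. The right side of (8), however, is at most $8K\sqrt e$. Neither term of (8) can therefore hold with a universal $K$. The same is true in the coordinates $(\xi,\tilde u)$ used in the proof in [1].

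**Example 2 (a restriction on $\delta$ is needed in Remark 2).** Take $\dot x=-x+u$, $y=x$, $\phi_u=-u^2/2$ and $\phi_y=y^2$, so that $\phi_t=u^2/2$. Let $k=\delta=1$ and $\Delta=2$.

The map carrying $(x,u_1)$ from one reset to the next is linear. Written in the time variable $\eta t$, it extends continuously to $1/\eta=0$, where $x$ is frozen. In that limit, the solution from $x=0$, $u_1=u_2=1$ satisfies $u_1'=2(u_2-u_1)/u_3$ and $u_2'=2u_3u_1$, so $u_1$ increases strictly. The limiting map thus has an eigenvalue greater than one, and the loop is unstable for some finite $\eta$.

Now replace $(u_3,\delta,\Delta,\eta,k)$ by $(cu_3,c\delta,c\Delta,c\eta,k/c^2)$. The trajectories of $(x,u_1,u_2)$ and the number $k(\Delta^2-\delta^2)$ do not change. The gain is multiplied by $c$, while the threshold of [1, Thm. 3.3] is multiplied by $c^2$. For large $c$, the unstable loop meets that threshold.

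## 6 Conclusions

Exponential tracking for the switched gradient loop follows from the cancellation of $|\xi||\dot u|$ between one inequality for the controller and one for the plant. This proves the main theorem of [1], with a necessary correction to its prefactor, on the whole gain range that [2] obtained for a single mode and a constant disturbance. The plant inequality does not involve the controller, so the same argument also covers the restarted accelerated method.

## References

[1] G. Bianchin, J. I. Poveda, E. Dall'Anese, Online optimization of switched LTI systems using continuous-time and hybrid accelerated gradient flows, *Automatica* 146 (2022) 110579. Numbering and constants refer to arXiv:2008.03903.

[2] S. Menta, A. Hauswirth, S. Bolognani, G. Hug, F. Dörfler, Stability of dynamic feedback optimization with applications to power systems, arXiv:1810.06079.

[3] A. Hauswirth, S. Bolognani, G. Hug, F. Dörfler, Timescale separation in autonomous optimization, arXiv:1905.06291.

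[4] M. Colombino, E. Dall'Anese, A. Bernstein, Online optimization as a feedback controller: stability and tracking, arXiv:1805.09877.

[5] L. Cothren, F. Bullo, E. Dall'Anese, Online feedback optimization and singular perturbation via contraction theory, arXiv:2310.07966.

[6] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, *IEEE Conference on Decision and Control*, 1999.

[7] F. Galarza-Jimenez, G. Bianchin, J. I. Poveda, E. Dall'Anese, Online optimization of LTI systems under persistent attacks: stability, tracking, and robustness, *Nonlinear Analysis: Hybrid Systems* 44 (2022) 101152.

[8] A. Ajalloeian, S. U. Stich, On the convergence of SGD with biased gradients, arXiv:2008.00051.

[9] E. D. Sontag, Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning, arXiv:2108.02632.

[10] R. Goebel, R. G. Sanfelice, A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*, Princeton University Press, 2012.

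[11] H. Karimi, J. Nutini, M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition, arXiv:1608.04636.

[12] W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *Journal of Machine Learning Research* 17 (2016).

[13] J. I. Poveda, N. Li, Inducing uniform asymptotic stability in non-autonomous accelerated optimization dynamics via hybrid regularization, arXiv:1905.12110.
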